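\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wsgd}{w^{\mathrm{SGD}}}
\newcommand{\wada}{w^{\mathrm{ada}}}

\title{A Reflection Proof of the Generalization Gap between\\ Adaptive and Non-Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two optimizers can fit the same training set exactly and still disagree on new data. Wilson, Roelofs, Stern, Srebro, and Recht gave a linearly separable problem on which gradient descent (GD) and stochastic gradient descent (SGD) make no test errors, while AdaGrad, RMSProp, and Adam err on nearly half of the population. We give a simpler proof of their theorem for the same problem. The existing proofs compute the SGD solution in closed form. We replace that computation by one application of the Cauchy--Schwarz inequality to two reflected vectors, after which zero test error follows from $\sqrt8<3$. The argument looks at one training example at a time. It applies whenever both labels occur in the sample, even if examples are repeated.
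\end{abstract}

\section{Introduction}

A model with more parameters than data points can usually fit its training set in many ways, and the optimizer decides which fit is returned. Wilson et al.~\cite{Wilson} showed how much this decision can matter. In their example, SGD finds a perfect classifier, whereas AdaGrad~\cite{Adagrad}, RMSProp~\cite{RMSProp}, and Adam~\cite{Adam} find one that calls every new point positive.

Their proof has two halves. The adaptive half is a short induction. The SGD half is a calculation: one tabulates the kernel matrix, posits dual coefficients that are constant on each class, solves the resulting linear system, and determines the signs of two rational functions of the class sizes. The published calculation contains two errors, which Khoury~\cite{Khoury} corrected. Passing to i.i.d.\ samples from a finite population takes a further argument, because repeated examples change the kernel matrix.

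In this paper, we show that all of these steps can be dropped. The SGD solution is an orthogonal projection of the true classifier. The part of a test point that affects its score is an orthogonal projection of a training point. Turning both projections into reflections and taking an inner product bounds the test margin from below (Lemma~\ref{lem:reflect}). For the adaptive half we keep the induction of~\cite{Wilson}, in a shorter form. Section~\ref{sec:main} contains the whole proof.

Appendix~\ref{app:iid} observes that the same proof covers i.i.d.\ sampling. Appendix~\ref{app:conv} is a supplement. The argument in~\cite{Wilson} identifies the only solution each method can reach, but does not prove that it is reached. We prove this under explicit conditions on the step sizes, and show that some condition is necessary.

\section{Background}

Let $X$ be a matrix with rows $x_1,\dots,x_n$ and let $y\in\{-1,1\}^n$ hold their labels. Least-squares classification minimizes
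\[
R(w)=\tfrac12\|Xw-y\|^2,\qquad\text{whose gradient is}\qquad \nabla R(w)=X^T(Xw-y).
\]
A weight vector $w$ classifies a point $x$ correctly if the score $\ip{w}{x}$ has the sign of its label. A zero score counts as an error. All methods start at $w_{-1}=w_0=0$.

\emph{Non-adaptive methods}, such as GD, SGD, and their momentum variants, form linear combinations of earlier iterates and of full or mini-batch gradients. \emph{Adaptive methods} take steps of the form
\begin{equation}\label{eq:ada}
w_{k+1}=w_k-\frac{\sum_{t\le k}a_{kt}\,g_t}{\sqrt{\sum_{t\le k}\eta_{kt}\,g_t^2}},
\qquad g_t=\nabla R\big(w_t+\gamma_t(w_t-w_{t-1})\big),
\end{equation}
with arbitrary scalars $a_{kt}$, $\gamma_t$, and $\eta_{kt}\ge0$. Squares, roots, and quotients are entrywise, and a quotient with denominator zero is zero. As in the analysis of~\cite{Wilson}, adaptive methods use full gradients and add no smoothing constant to the denominator.

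AdaGrad, RMSProp, and Adam all have the form~\eqref{eq:ada}. So does the general update of~\cite{Wilson}. With $H_k$ the diagonal matrix of denominators, that update reads $H_k(w_{k+1}-w_k)=-\alpha_kg_k+\beta_kH_{k-1}(w_k-w_{k-1})$, and unrolling it gives~\eqref{eq:ada}.

\subsection{Related Work}

The example, the separation it exhibits, and Lemma~\ref{lem:sign} are due to Wilson et al.~\cite{Wilson}. The closest later work is by Khoury~\cite{Khoury}, who uses the corrected closed form to show that the SGD solution makes no errors once both labels occur, and then studies its adversarial robustness. He also notes that this solution is the projection of the true classifier onto the row span. Balles and Hennig~\cite{Balles} restate the adaptive lemma as a claim about full-batch iterates, as we do, and extend it to sign descent. Agarwal et al.~\cite{Agarwal} and Shah et al.~\cite{Shah} give problems on which adaptive methods generalize better than non-adaptive ones.

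Our tools are classical. Applying Cauchy--Schwarz after a reflection is the idea behind Fujii and Kubo's proof~\cite{FujiiKubo} of Buzano's inequality~\cite{Buzano}. The orthogonality property of minimum norm solutions is standard, and Raginsky and Recht~\cite{Raginsky} recently used it to obtain deterministic out-of-sample bounds. Our contribution is the margin bound of Lemma~\ref{lem:reflect} and its use in place of the closed form.

\section{The perils of adaptivity without the kernel matrix}\label{sec:main}

We first prove one lemma for each family of methods, valid for general data. We then apply both lemmas to the example.

\subsection{Non-adaptive methods}

Suppose that $Xw^\star=y$ for some $w^\star$. Every full or mini-batch gradient is a combination of the rows of $X$, so a non-adaptive method never leaves the row span. Since $X$ is injective on this span, it contains exactly one solution of $Xw=y$, the orthogonal projection of $w^\star$. This is the minimum norm solution $\wsgd$, and it is the limit of every non-adaptive method that drives the loss to zero.

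\begin{lemma}\label{lem:reflect}
Suppose that a training point splits as $x_i=h+z$, where $z$ is orthogonal to both $h$ and $w^\star$. Then
\[
y_i\ip{\wsgd}{h}\ \ge\ \frac{3-\|w^\star\|\,\|x_i\|}{4}.
\]
\end{lemma}

Thus, if $\|w^\star\|\,\|x_i\|<3$, deleting the irrelevant part $z$ of the point does not change its predicted label.

\begin{proof}
Write $w=\wsgd$. Since $w\perp w^\star-w$ and $h\perp x_i-h$, the reflected vectors $2w-w^\star$ and $2h-x_i$ have norms $\|w^\star\|$ and $\|x_i\|$. Each of $\ip{w}{x_i}$, $\ip{w^\star}{h}$, and $\ip{w^\star}{x_i}$ equals $y_i$. Hence, by Cauchy--Schwarz,
\[
-\|w^\star\|\,\|x_i\|\ \le\ y_i\ip{2w-w^\star}{2h-x_i}\ =\ 4y_i\ip{w}{h}-2-2+1.\qedhere
\]
\end{proof}

\subsection{Adaptive methods}

Put $u=X^Ty$ and $s=\sign(u)$, taken entrywise with $\sign(0)=0$.

\begin{lemma}[Wilson et al.]\label{lem:sign}
If $Xs=cy$ for a scalar $c$, then every iterate of~\eqref{eq:ada} is a multiple of $s$.
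\end{lemma}

\begin{proof}
We have $\nabla R(\lambda s)=(c\lambda-1)u$. So if $w_0,\dots,w_k$ are multiples of $s$, then $g_0,\dots,g_k$ are multiples of $u$, and the fraction in~\eqref{eq:ada} is a multiple of $u/|u|=s$.
\end{proof}

If $u=0$, the starting point already minimizes $R$ and nothing moves. Otherwise $cn=y^TXs=\|u\|_1>0$, and $\wada=s/c$ is the only multiple of $s$ that solves $Xw=y$. It is therefore the limit of every adaptive method that drives the loss to zero.

\subsection{Adaptive methods overfit and SGD does not}

The example of~\cite{Wilson} is as follows. Labels are independent and equal $1$ with probability $p\in(\frac12,1)$. The $i$th point is
\[
x_i=h(y_i)+z_i,\qquad\text{where}\qquad h(\ell)=(\ell,1,1,0,0,\dots)
\]
and $z_i$ is the indicator vector of $3-2y_i$ coordinates, beyond the first three, that no other point uses. A positive point thus has one private coordinate and a negative point has five. Test points are generated in the same way, with private coordinates of their own. Let $n_+$ and $n_-$ count the positive and negative training points.

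\begin{theorem}\label{thm:main}
In this example, the following hold.
\begin{enumerate}
\item[(i)] If $n_+,n_-\ge1$, then $\wsgd$ has test error $0$.
\item[(ii)] If $n_+>n_-$, then $\wada=s/4$ fits the training set and labels every test point positive, so its test error is $1-p$. Moreover, every iterate of every adaptive method has test error at least $1-p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\wsgd$ and $s$ vanish on coordinates that no training point uses. They therefore give a test point with label $\ell$ the same score as $h(\ell)$.

(i) Choose a training point with $y_i=\ell$, and apply Lemma~\ref{lem:reflect} with $w^\star=(1,0,0,\dots)$, $h=h(\ell)$, and $z=z_i$. Since $\|x_i\|^2\le3+5$,
\[
\ell\,\ip{\wsgd}{h(\ell)}\ \ge\ \frac{3-\sqrt8}{4}\ >\ 0.
\]

(ii) The vector $u=\sum_iy_ix_i$ begins with the positive entries $n$, $n_+-n_-$, $n_+-n_-$, and has sign $y_i$ on the private coordinates of $x_i$. Hence
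\[
\ip{s}{h(\ell)}=\ell+2>0\qquad\text{and}\qquad\ip{s}{x_i}=y_i+2+y_i(3-2y_i)=4y_i.
\]
By the second identity, Lemma~\ref{lem:sign} applies with $c=4$. By the first, $\lambda s$ gives every test point a score with the sign of $\lambda$. Its test error is $1-p$ if $\lambda>0$, and at least $p>1-p$ otherwise.
\end{proof}

By the law of large numbers, $n_+>n_-\ge1$ with probability tending to one as $n\to\infty$. Taking $p$ near $\frac12$ gives the separation of~\cite{Wilson}: test error zero for the non-adaptive methods, and as close to one half as we like for the adaptive ones.

Part~(i) is stated in~\cite{Wilson} under the condition $n_+>n_-/3$. Our hypothesis, which is that of~\cite{Khoury}, covers all of those cases except $n_-=0$, where the claim is false. Indeed, if $n_-=0$, every vector in the row span has equal first three entries, so its scores on $h(1)$ and $h(-1)$ have the same sign.

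\section{Conclusion}

The success of SGD in this example can be proved without finding the SGD solution. It is enough that the labels come from a unit vector and that each class has one training point of norm less than $3$ whose private part is orthogonal to that vector. The remaining training points need only be labeled consistently, which is why the class sizes never enter the bound. The closed form is still useful when exact margins are wanted, as in~\cite{Khoury}.

\begin{thebibliography}{99}

\bibitem{Agarwal}
N.~Agarwal, R.~Anil, E.~Hazan, T.~Koren, and C.~Zhang.
Disentangling adaptive gradient methods from learning rates.
arXiv:2002.11803, 2020.

\bibitem{Balles}
L.~Balles and P.~Hennig.
Dissecting Adam: The sign, magnitude and variance of stochastic gradients.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Bock}
S.~Bock and M.~G. Wei{\ss}.
Non-convergence and limit cycles in the Adam optimizer.
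arXiv:2210.02070, 2022.

\bibitem{Buzano}
M.~L. Buzano.
Generalizzazione della diseguaglianza di Cauchy--Schwarz.
\emph{Rend. Sem. Mat. Univ. e Politec. Torino}, 31:405--409, 1974.

\bibitem{Adagrad}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{FujiiKubo}
M.~Fujii and F.~Kubo.
Buzano's inequality and bounds for roots of algebraic equations.
\emph{Proceedings of the American Mathematical Society}, 117:359--361, 1993.

\bibitem{Khoury}
M.~Khoury.
Adaptive versus standard descent methods and robustness against adversarial examples.
arXiv:1911.03784, 2019.

\bibitem{Adam}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{International Conference on Learning Representations}, 2015.

\bibitem{Ma}
C.~Ma, L.~Wu, and W.~E.
A qualitative study of the dynamic behavior for adaptive gradient algorithms.
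arXiv:2009.06125, 2020.

\bibitem{Raginsky}
M.~Raginsky and B.~Recht.
Separating geometry from probability in the analysis of generalization.
arXiv:2604.19560, 2026.

\bibitem{Shah}
V.~Shah, S.~Basu, A.~Kyrillidis, and S.~Sanghavi.
On generalization of adaptive methods for over-parameterized linear regression.
arXiv:2011.14066, 2020.

\bibitem{RMSProp}
T.~Tieleman and G.~Hinton.
Lecture 6.5, RMSProp.
Coursera: Neural Networks for Machine Learning, 2012.

\bibitem{Wilson}
A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht.
The marginal value of adaptive gradient methods in machine learning.
In \emph{Neural Information Processing Systems}, 2017. arXiv:1705.08292.

\end{thebibliography}

\appendix

\section{Sampling from a fixed distribution}\label{app:iid}

Fix a population of $N$ points of the above form, a fraction $p$ of them positive, and draw $n$ training points uniformly with replacement. Repeated draws do not affect the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:reflect} assumes nothing about the rank of $X$, and $u$ still has sign $y_i$ on the private coordinates of $x_i$.

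So on the event $n_+>n_-\ge1$, whose probability does not depend on $N$ and tends to one with $n$, the vector $\wsgd$ classifies the whole population correctly. On the same event, $\wada$ errs exactly on the negative points that were not drawn, so its error is at least $1-p-n/N$. This is at least $(1-p)(1-\epsilon)$ once $N\ge n/((1-p)\epsilon)$. The argument in~\cite[Appendix~C]{Wilson} has to rule out repeats, and takes $N\ge n^2/\epsilon$.

\section{Step sizes and convergence}\label{app:conv}

The proof of Theorem~\ref{thm:main} does not use this appendix. Here we check that the named algorithms reach the solutions that the theorem describes.

\paragraph{GD and SGD.}
The following argument is standard. Assume that $Xw=y$ is solvable. Let $w_{k+1}=w_k-\alpha X_{B_k}^T(X_{B_k}w_k-y_{B_k})$, where the $B_k$ are independent, uniformly random sets of $b$ rows. The case $b=n$ is GD. Let $L=\max_{|B|=b}\|X_B\|^2$ and $0<\alpha<2/L$. Then $d_k=w_k-\wsgd$ satisfies
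\[
\|d_{k+1}\|^2=\|d_k-\alpha X_{B_k}^TX_{B_k}d_k\|^2\le\|d_k\|^2-\alpha(2-\alpha L)\|X_{B_k}d_k\|^2.
\]
Since $\mathbb E\|X_{B_k}d_k\|^2=\frac bn\mathbb E\|Xd_k\|^2$, summing gives $\mathbb E\sum_k\|Xd_k\|^2<\infty$. So the loss tends to zero, and $w_k\to\wsgd$, almost surely.

\paragraph{AdaGrad, RMSProp, and Adam.}
These methods set $w_{k+1}=w_k-\alpha_kM_k/\sqrt{V_k}$, with $\alpha_k>0$, $g_k=\nabla R(w_k)$, and $M_{-1}=V_{-1}=0$. AdaGrad has $M_k=g_k$ and $V_k=V_{k-1}+g_k^2$. Adam has
\[
M_k=\beta_1M_{k-1}+(1-\beta_1)g_k,\qquad V_k=\beta_2V_{k-1}+(1-\beta_2)g_k^2,
\]
and RMSProp is the case $\beta_1=0$. We assume $0\le\beta_1<\sqrt{\beta_2}<1$, which the default parameters satisfy. Adam's bias correction is a positive scalar factor tending to one, and we absorb it into $\alpha_k$.

\begin{proposition}
Suppose that $Xs=cy$ and $u\ne0$.
\begin{enumerate}
\item[(a)] AdaGrad converges to $\wada$ for every constant step size.
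\item[(b)] RMSProp and Adam converge to $\wada$ if $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
\item[(c)] RMSProp converges to $\wada$ for at most countably many constant step sizes.
\end{enumerate}
\end{proposition}

Part~(c) shows that the convergence asserted in~\cite[Lemma~3.1]{Wilson} needs a hypothesis on the step sizes. Oscillation of RMSProp and Adam at constant step size is well known~\cite{Bock,Ma}.

\begin{proof}
By Lemma~\ref{lem:sign}, we may write $w_k=\lambda_ks$, $g_k=\mu_ku$, $M_k=m_ku$, and $\sqrt{V_k}=\nu_k|u|$, where $\mu_k=c\lambda_k-1$. Then
\[
\mu_0=-1,\qquad \nu_k>0,\qquad \mu_{k+1}=\mu_k-c\alpha_km_k/\nu_k,
\]
and $w_k\to\wada$ if and only if $\mu_k\to0$.

(a) Here $\mu_{k+1}=(1-c\alpha/\nu_k)\mu_k$ and $\nu_k^2=\sum_{t\le k}\mu_t^2$. If $\nu_k$ is bounded, then $\mu_k\to0$. Otherwise the factors $1-c\alpha/\nu_k$ eventually lie in $(0,1)$, so $\mu_k$ is bounded and $\nu_k=O(\sqrt k)$. Then $\sum_k1/\nu_k=\infty$, and the product of the factors tends to zero.

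(b) We have $\nu_k^2\ge(1-\beta_2)\beta_2^j\mu_{k-j}^2$ for $0\le j\le k$. Therefore
\[
\frac{|m_k|}{\nu_k}\le\frac{1-\beta_1}{\sqrt{1-\beta_2}}\sum_{j\ge0}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^j<\infty,
\]
and so $\delta_k=|\mu_k-\mu_{k-1}|\to0$. Next,
\[
|m_k-\mu_k|=\beta_1|m_{k-1}-\mu_k|\qquad\text{and}\qquad
\big|\nu_k-|\mu_k|\big|\le\sqrt{\beta_2}\,\big|\nu_{k-1}-|\mu_k|\big|.
\]
The second is the triangle inequality for the norm $(a,b)\mapsto\sqrt{\beta_2a^2+(1-\beta_2)b^2}$, applied to $(\nu_{k-1},|\mu_k|)$ and $(|\mu_k|,|\mu_k|)$. The larger of the two left sides, $D_k$, thus satisfies $D_k\le\sqrt{\beta_2}(D_{k-1}+\delta_k)$, and hence tends to zero.

Fix $\epsilon>0$ and consider only indices beyond which $D_k\le\epsilon/3$ and $\delta_{k+1}\le\epsilon$. If $|\mu_k|\ge\epsilon$, then $m_k$ has the sign of $\mu_k$ and $|m_k|/\nu_k\ge\frac12$. The step is too short to cross zero, so $|\mu_{k+1}|\le|\mu_k|-c\alpha_k/2$. Since $\sum_k\alpha_k=\infty$, the sequence enters $(-\epsilon,\epsilon)$. From then on $|\mu_k|\le2\epsilon$, because $|\mu_k|$ can grow only when it is below $\epsilon$, and then by at most $\epsilon$.

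(c) Again $\mu_{k+1}=(1-c\alpha/\nu_k)\mu_k$. Since $\nu_k>0$ for every real $\alpha$, induction shows that each $\mu_k$ is a real analytic function of $\alpha\in\R$. It equals $-1$ at $\alpha=0$, so it has at most countably many zeros. Take any $\alpha>0$ at which no $\mu_k$ vanishes. If $\mu_k\to0$, then $\nu_k\to0$, so eventually $|\mu_{k+1}|>|\mu_k|>0$, a contradiction.
\end{proof}

\end{document}
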